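\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\sump}{\sideset{}{'}\sum}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title[Estimating a periodic mean in ergodic noise]{Estimating a periodic mean with unknown period efficiently in ergodic noise of unknown law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a periodic mean function of unknown period and shape, observed in stationary ergodic noise with finite Fisher information per observation. Without any mixing condition we prove local asymptotic normality at almost every frequency, with rate $N^{3/2}$ for the period and $N^{1/2}$ for the Fourier coefficients. We construct one explicit estimator, which knows neither the shape nor the law of the noise. For every such noise with finite variance and no spectral atoms it attains the efficiency bound, in the sense of convergence in measure with respect to the frequency. The results cover Ornstein Uhlenbeck processes with periodic mean driven by fractional Brownian motion or by any Hermite process.
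\end{abstract}
\maketitle

{\bf key words:} periodic mean function, unknown period, long range dependence, fractional Ornstein Uhlenbeck process, local asymptotic normality, adaptive estimation

\section{Introduction}

Seasonal data with long memory can be described by the equation
\begin{equation}\label{OU}
dX_t=(L(t)-\alpha X_t)dt+\sigma dB^H_t ,
\end{equation}
where $L$ is periodic, $\alpha,\sigma>0$ and $B^H$ is a fractional Brownian motion. For a known period, Dehling, Franke and Woerner \cite{DFW} estimated the drift by least squares and obtained the rate $n^{1-H}$ from $n$ periods. Bajja, Es-Sebaiy and Viitasaari \cite{BEV} observed that at this rate the Wiener integrals of periodic functions only see the averages of these functions. With a Rosenblatt process in place of $B^H$, Shevchenko and Tudor \cite{ST} found the same rate and a non-Gaussian limit.

This leads to two questions. How much does dependence in the noise cost when a periodic structure is to be estimated? Can the best possible accuracy be reached when the period, the shape and the law of the noise are all unknown?

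The stationary solution of (\ref{OU}) is the sum of a periodic function and a stationary process. Sampled at integer times, it is therefore a special case of
\begin{equation}\label{model}
Y_k=S(k\lambda)+\xi_k,\qquad |k|\le n,\qquad N:=2n+1 .
\end{equation}
We answer both questions for this general model. The frequency $\lambda$ lies in $(0,\pi)$. Throughout, the shape $S(x)=\sum_{j\ne0}c_je^{\ii jx}$ is real, has minimal period $2\pi$ and satisfies $c_j=O(j^{-4})$. The overall level is counted as part of the noise. We always assume that $\xi=(\xi_k)_{k\in\Z}$ is strictly stationary and ergodic, and that the following holds.
\begin{itemize}
\item[(F)] For every $l$ the vector $(\xi_1,\dots,\xi_l)$ has a density $p_l$ with $\sqrt{p_l}\in H^1(\R^l)$, and $\sup_l l^{-1}\int|\nabla p_l|^2/p_l<\infty$.
\end{itemize}
For independent noise, (F) is the classical condition of finite Fisher information. It does not restrict the decay of dependence: any stationary ergodic sequence satisfies it after adding an arbitrarily small independent Gaussian white noise. To obtain a starting value for our estimator we also use the following condition, which prevents the noise from imitating a periodic mean.
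\begin{itemize}
\item[(V)] $\E\xi_0^2<\infty$, and the spectral measure of $\xi-\E\xi_0$ has no atoms.
\end{itemize}

We attach to the noise an integrable and almost everywhere positive function $J$, its \emph{information spectrum}, and put
\begin{equation}\label{I}
I(\lambda):=\frac1{12}\sum_{j\ne0}j^2|c_j|^2J(j\lambda).
\end{equation}
Theorem \ref{LAN} shows that (\ref{model}) is locally asymptotically normal at almost every $\lambda$. Hence the limit law $\mathcal N(0,1/I(\lambda))$ at rate $N^{3/2}$ cannot be improved, even if $S$ and the law of $\xi$ are known. Theorem \ref{normal} shows that a single estimator attains this law for all shapes and all noises satisfying (F) and (V). It also estimates every $c_j$ efficiently at rate $N^{1/2}$. If the noise has a spectral density $f$, then $J\ge1/f$, with equality almost everywhere only for Gaussian noise. In (\ref{OU}) the slow rate of \cite{DFW} corresponds to the zero of $J$ at the single frequency $0$.

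In this generality a null set of exceptional frequencies cannot be avoided, see Section 7. The convergence in Theorem \ref{normal} holds in Lebesgue measure with respect to $\lambda$, and we do not claim it for each fixed $\lambda$. It is strong enough to give the exact optimal risk for every prior density of the frequency.

Least squares estimation of a frequency in stationary noise goes back to Whittle \cite{Wh} and Hannan \cite{Ha}; see \cite{ILRZ} for long memory. That theory is governed by $f$. Efficient estimation of the period for unknown shape was developed for Gaussian white noise by Golubev \cite{Go}, Gassiat and L\'evy-Leduc \cite{GL}, Castillo \cite{Ca} and recently Serra \cite{Se}. Local asymptotic normality for the period of a diffusion is due to H\"opfner and Kutoyants \cite{HK} and Holbach \cite{Ho}. Efficiency bounds for non-Gaussian noise, and adaptation to an unknown density, are known for independent errors \cite{Sto} and for models in which independent innovations can be recovered from the data \cite{Kr,DKW,HTSC}. These results hold at fixed parameter values and rest on an explicit likelihood. To our knowledge, neither the bound nor an adaptive estimator was available for general stationary noise.

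We borrow three ideas. Peligrad and Wu \cite{PW} proved by martingale approximation that Fourier transforms of regular stationary sequences are asymptotically normal at almost every frequency. Proposition \ref{CLT} is a variant of their theorem. The least squares functional for a score is due to Cox \cite{Co} and Hyv\"arinen \cite{Hy}. We control it in the manner of Stein's unbiased risk estimate \cite{Ste}, and this replaces any rate in the ergodic theorem.

Section 2 introduces the information spectrum and Section 3 the estimator. Sections 4, 5 and 6 treat consistency, asymptotic normality and efficiency. In Section 7 we return to Ornstein Uhlenbeck processes.

\section{Some preliminary facts on the noise}

We realize $\xi$ as the coordinate process on $(\R^\Z,\PP)$, with shift $(\tau x)_k=x_{k+1}$, and write $\|\cdot\|$ for the norm of $L^2(\PP)$. Let $\mathcal C$ be the class of functions of finitely many coordinates which are bounded and have bounded continuous derivatives of first and second order. The derivative in $x_k$ is denoted by $\partial_k$. Constants $C$ may change from line to line.

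\begin{proposition}\label{score}
Condition {\rm(F)} holds if and only if $|\E\,\partial_0F|\le C\|F\|$ for all $F\in\mathcal C$. In this case there is $s\in L^2(\PP)$ such that $s_k:=s\circ\tau^k$ satisfies
\begin{equation}\label{ibp}
\E\,\partial_kF=\E[Fs_k],\qquad F\in\mathcal C,\ k\in\Z .
\end{equation}
\end{proposition}

\begin{proof}
We use a standard fact, cf.\ \cite{Bo}. A law on $\R^l$ has a density $p$ with $\sqrt p\in H^1$ if and only if integration by parts holds with square integrable weights, and these weights are $-\partial_kp/p$.

Assume (F), and let $s_k^A$ be the weight of the coordinate $k$ for the law of $\xi_A$, where $A\ni k$ is a finite interval. For $A\subset B$ we have $s_k^A=\E[s_k^B\mid\xi_A]$. By stationarity, $\|s_k^{[1,l]}\|\ge\|s_0^{[-h,h]}\|$ for all but $2h$ indices $k\in[1,l]$. Letting $l\to\infty$, we see that the martingale $(s_0^{[-h,h]})_h$ is bounded in $L^2$. Its limit $s$ satisfies (\ref{ibp}), which implies the inequality. Conversely, the inequality gives $s$ by the Riesz representation theorem. The variables $\E[s_k\mid\xi_A]$ are then weights of norm at most $\|s\|$, and (F) follows.
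\end{proof}

Let $\mathcal F_k=\sigma(\xi_l:l\le k)$ and $\Pi_k=\E[\,\cdot\mid\mathcal F_k]-\E[\,\cdot\mid\mathcal F_{k-1}]$. By (\ref{ibp}) we have $\E[s\mid\mathcal F_{-1}]=0$. Thus, however long the memory of $\xi$ is, the score has the orthogonal expansion $s=\sum_{l\ge0}\eta_l\circ\tau^l$ with $\eta_l:=\Pi_0s_{-l}$. We define
$$\eta(\omega):=\sum_{l\ge0}\eta_le^{-\ii l\omega},\qquad J(\omega):=\|\eta(\omega)\|^2 ,$$
where the series converges in $L^2(d\omega\otimes\PP)$. Frequencies are taken modulo $2\pi$. Spectral densities are taken with respect to $d\omega/2\pi$, so that standard white noise has density one.

For a finitely supported sequence $a$ put $\hat a(x)=\sum_ka_ke^{-\ii kx}$. If $z$ lies in the range of $\Pi_0$, then $\sum_ka_k(s-z)\circ\tau^k$ is the sum of the orthogonal terms $(\sum_la_{k-l}\eta_l-a_kz)\circ\tau^k$. Parseval's identity gives
\begin{equation}\label{iso}
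\Big\|\sum_ka_k(s-z)\circ\tau^k\Big\|^2=\frac1{2\pi}\int|\hat a(x)|^2\|\eta(x)-z\|^2dx .
\end{equation}
Taking $z=0$ shows that $J$ is the spectral density of $(s_k)$.

\begin{proposition}\label{J}
We have $J>0$ almost everywhere. If $\xi$ has finite variance and a spectral density $f$, then $J\ge1/f$ almost everywhere, with equality almost everywhere if and only if $\xi$ is Gaussian. A Gaussian sequence with $1/f\in L^1$ satisfies {\rm(F)}.
\end{proposition}

\begin{proof}
By (\ref{ibp}) we have $s\ne0$, so some $\eta_l$ is nonzero. Then $\omega\mapsto\E[\eta(\omega)\eta_l]$ is a nonzero square integrable function with a one-sided Fourier series. By the theorem of F.\ and M.\ Riesz it vanishes only on a null set, and hence so does $J$.

For the remaining claims let $\E\xi_0=0$. Truncation in (\ref{ibp}) gives $\E[\xi_ks_l]=\delta_{kl}$. Identify the closed span of the $s_l$ with $L^2(Jd\omega/2\pi)$ through $s_l\leftrightarrow e^{\ii l\omega}$. The projection $\xi_0'$ of $\xi_0$ onto this span then corresponds to $1/J$. So $\xi'$ has spectral density $1/J$ and is uncorrelated with $\xi-\xi'$, which proves $f\ge1/J$.

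In case of equality, $\xi_0$ is a limit of finite sums $\sum_la_ls_l$. Multiplying by $\xi_l$ and taking expectations, we see that $a_l$ tends to $\Cov(\xi_0,\xi_l)$. Hence $\E[\xi_kF]=\sum_l\Cov(\xi_k,\xi_l)\E\,\partial_lF$. For $F(x)=e^{\ii v\cdot x}$ this is the differential equation of the Gaussian characteristic function.

Finally let $\xi$ be Gaussian with $1/f\in L^1$; under (F) the latter follows from $1/f\le J$. The closed span of the $\xi_k$ contains an element $s$ with $\E[\xi_ks]=\delta_{k0}$, and its shifts have spectral density $1/f$. Gaussian integration by parts gives (\ref{ibp}).
\end{proof}

Next we specify the frequencies at which we work. Let $w\in C^1[-\frac12,\frac12]$ and $a_k=N^{-1/2}w(k/N)e^{\ii k\omega}$ for $|k|\le n$. Summation by parts yields
\begin{equation}\label{kernel}
|\hat a(x)|^2\le C\|w\|_{C^1}^2\,N(1+N|x-\omega|)^{-2}.
\end{equation}
For real $G\in L^2(\PP)$ let $\nu_G$ be the spectral measure of $(G\circ\tau^k)$, of total mass $\|G\|^2$. Put $G^*(\omega)^2:=\sup_{0<t\le\pi}t^{-1}\nu_G([\omega-t,\omega+t])$. Splitting the integral of (\ref{kernel}) dyadically, we obtain for all $N$
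\begin{equation}\label{max}
\Big\|N^{-1/2}\sum_{|k|\le n}w(k/N)e^{\ii k\omega}G\circ\tau^k\Big\|\le C\|w\|_{C^1}G^*(\omega).
\end{equation}
Put $\Phi_G(\lambda):=\sum_{j\ne0}j^{-2}G^*(j\lambda)$. We call $\lambda$ \emph{regular} if
\begin{itemize}
\item[(i)] no $e^{\ii j\lambda}$ with $j\neq0$ is an eigenvalue of $G\mapsto G\circ\tau$;
\item[(ii)] for all $j\ne0$ we have $J(j\lambda)>0$ and $t^{-1}\int_{-t}^t\|\eta(j\lambda+x)-\eta(j\lambda)\|^2dx\to0$ as $t\downarrow0$;
\item[(iii)] $\Phi_s(\lambda)<\infty$ and $\inf_{F\in\mathcal C}\Phi_{F-s}(\lambda)=0$.
\end{itemize}
This notion depends only on the law of the noise.

\begin{proposition}\label{CLT}
Almost every $\lambda$ is regular. Let $\lambda$ be regular, and let $w_j$, $j\ne0$, satisfy $w_{-j}=\overline{w_j}$ and $\|w_j\|_{C^1}=O(j^{-2})$. Then
$$N^{-1/2}\sum_{|k|\le n}\sum_{j\ne0}w_j(k/N)e^{\ii jk\lambda}s_k\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,V),\qquad V=\sum_{j\ne0}J(j\lambda)\int_{-1/2}^{1/2}|w_j|^2<\infty,$$
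and the second moments converge to $V$.
\end{proposition}

\begin{proof}
There are only countably many eigenvalues, which settles (i). Condition (ii) holds almost everywhere by Proposition \ref{J} and Lebesgue's differentiation theorem. The Hardy--Littlewood inequality bounds the measure of $\{G^*>t\}$ by $C\|G\|^2t^{-2}$, so that $\int\Phi_G\le C\|G\|$. Choosing $F_r\in\mathcal C$ with $\sum_r\|F_r-s\|<\infty$, we obtain (iii) almost everywhere.

Let $\lambda$ be regular. By (i), the mean ergodic theorem and approximation of $w$ by step functions,
\begin{equation}\label{erg}
\frac1N\sum_{|k|\le n}w(k/N)e^{\ii hk\lambda}G\circ\tau^k\longrightarrow1_{\{h=0\}}\,\E G\int_{-1/2}^{1/2}w
\end{equation}
for $h\in\Z$ and continuous $w$. The convergence is in $L^1$ if $G\in L^1$, and in $L^2$ if $G\in L^2$.

By (ii) we have $J(j\lambda)\le Cs^*(j\lambda)^2$, so $V$ is finite. By (\ref{max}) and $\Phi_s(\lambda)<\infty$ we may assume that only finitely many $w_j$ are nonzero. By (\ref{iso}), (\ref{kernel}) and (ii), the sum differs by $o(1)$ in $L^2$ from $\sum_{|k|\le n}M_k$, where
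$$M_k=N^{-1/2}\sum_jw_j(k/N)e^{\ii jk\lambda}\eta(j\lambda)\circ\tau^k .$$
These are real martingale differences. By (\ref{erg}), $\sum_kM_k^2\to V$ in $L^1$. Moreover $|M_k|\le N^{-1/2}G\circ\tau^k$ for a fixed $G\in L^2$, whence $\E\max_kM_k^2\to0$. These are the conditions of the martingale central limit theorem \cite[Theorem 3.2]{HH}.
\end{proof}

We will apply this to
$$W_{j,r}:=N^{-1/2}\sum_{|k|\le n}(k/N)^re^{-\ii jk\lambda}s_k,\qquad
\Delta_N:=N^{-3/2}\sum_{|k|\le n}kS'(k\lambda)s_k=\sum_{j\ne0}\overline{\ii jc_j}\,W_{j,1}.$$
For regular $\lambda$ we have $0<I(\lambda)<\infty$, and $\Delta_N,W_{1,0},W_{2,0},\dots$ converge jointly to independent centered normal variables. The first has variance $I(\lambda)$. The limit of $W_{j,0}$ is circular complex with variance $J(j\lambda)$.

\section{The estimator and its construction}

If the scores $s_k$ were known as functions of the residuals, we would choose the parameters so that $\Delta_N$ and the $W_{j,0}$ vanish. We therefore compute a starting value, estimate $s$ from its residuals, and make one Newton step. Put
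$$m:=\lfloor\log N\rfloor,\qquad p:=\lfloor N^{1/10}\rfloor .$$
These choices, like the decay assumed for $c_j$, are made to keep the proofs short. We write $\sum'$ for the sum over $|k|\le n-m$. All maximizers are chosen measurably.

\subsection*{The starting value}
Let $\bar Y$ be the sample mean, let
$$y(\omega):=\frac1N\sum_{|k|\le n}(Y_k-\bar Y)e^{-\ii k\omega},$$
and let $\hat\omega\in[0,2\pi)$ maximize $|y|$. This peak may belong to a higher harmonic. So among the points $\omega_{a,b}=(\hat\omega+2\pi a)/b$ with integers $0\le a<b\le m$ we choose one which maximizes
\begin{equation}\label{crit}
\sum_{0<|h|\le p}|y(h\omega_{a,b})|^2-\frac bm .
\end{equation}
Let $\tilde\lambda$ be its distance from $2\pi\Z$. Put $\tilde c_j:=y(j\tilde\lambda)$ for $0<|j|\le p$ and $\tilde c_j:=0$ otherwise. The residuals are $\tilde\xi_k:=Y_k-\sum_j\tilde c_je^{\ii jk\tilde\lambda}$.

\subsection*{The score}
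By (\ref{ibp}) we have $\|F-s\|^2=\E[F^2-2\partial_0F]+\|s\|^2$, and the expectation on the right does not involve $s$. This suggests a least squares fit.

List the functions $\cos(v\cdot x)$ and $\sin(v\cdot x)$, with $v$ rational and finitely supported, as $\psi_1,\psi_2,\dots$. Allowing repetitions, we arrange that the vector $v$ of $\psi_h$ is supported in $[-h,h]$ and satisfies $\sum_l|v_l|\le h$. By uniqueness of Fourier transforms, the span of these functions is dense in $L^2(\PP)$ for every $\PP$. Let $\psi=(\psi_1,\dots,\psi_m)^t$. For $x=(x_k)_{|k|\le n}$ the functional
$$\mathcal G_x(\beta):=\frac1N\sump_k\big[(\beta\cdot\psi)^2-2\beta\cdot\partial_0\psi\big](\tau^kx)+\frac{|\beta|^2}m$$
is minimized by $\beta(x)=Q(x)^{-1}P(x)$, where
$$Q(x)=\frac1N\sump_k(\psi\psi^t)(\tau^kx)+\frac1m{\rm Id},\qquad P(x)=\frac1N\sump_k(\partial_0\psi)(\tau^kx).$$
The norm of $Q^{-1}$ is at most $m$, and each coordinate enters at most $2m+1$ summands. Hence, uniformly in $x$ and $l$,
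\begin{equation}\label{beta}
|\beta(x)|\le Cm^C,\qquad|\partial_l\beta(x)|\le Cm^C/N .
\end{equation}
Put $F_x:=\beta(x)\cdot\psi$ and $\hat s_k(x):=F_x(\tau^kx)$. For $r=0,1,2$ let
$$D_r(\omega,x):=\frac1N\sump_k(k/N)^r\sum_{|l|\le m}e^{\ii l\omega}(\partial_lF_x)(\tau^kx),$$
where $\partial_lF_x$ means $\beta(x)\cdot\partial_l\psi$.

\subsection*{The Newton step}
We estimate $J$ by $\hat J(\omega):=D_0(\omega,\tilde\xi)$, and we put
$$T_{j,r}:=N^{-1/2}\sump_k(k/N)^re^{-\ii jk\tilde\lambda}\hat s_k(\tilde\xi),\qquad
\hat I:=\frac1{12}\sum_{0<|j|\le m}j^2|\tilde c_j|^2\hat J(j\tilde\lambda).$$
Our estimators are
\begin{equation}\label{est}
\hat\lambda:=\tilde\lambda+\frac1{N^{3/2}\hat I}\sum_{0<|j|\le m}\overline{\ii j\tilde c_j}\,T_{j,1},\qquad
\hat c_j:=\tilde c_j+\frac{T_{j,0}}{N^{1/2}\hat J(j\tilde\lambda)} .
\end{equation}
A correction is omitted if its denominator vanishes. The terms with indices $j$ and $-j$ are conjugate, so $\hat I$ and $\hat\lambda$ are real.

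\section{The consistency of the auxiliary estimators}

Let $\Q$ be the probability under which $\lambda$ is uniform on $(0,\pi)$ and independent of $\xi$. In this section and the next, $O_P$ and $o_P$ refer to $\Q$. We allow $S$ to depend measurably on $\lambda$. After changing $S$ on a set of frequencies of arbitrarily small measure, we may assume in the proofs that $|c_j|\le Cj^{-4}$ with $C$ independent of $\lambda$.

The advantage of $\Q$ is the following consequence of Parseval's identity. If $b_k$ are arbitrary functions of $\xi$ and $j\ne0$ is an integer, then
\begin{equation}\label{pars}
\E_\Q\Big|\sum_kb_ke^{\ii jk\lambda}\Big|^2\le2\sum_k\|b_k\|^2 .
\end{equation}

\begin{theorem}\label{cons}
Let $(\kappa_0,\kappa_1,\kappa_2)=(1,0,\frac1{12})$. As $N\to\infty$,
\begin{gather}
\frac1N\sump_k\|\hat s_k(\xi)-s_k\|^2\longrightarrow0,\label{c1}\\
\int\E\big|D_r(\omega,\xi)-\kappa_rJ(\omega)\big|\,d\omega\longrightarrow0,\qquad r=0,1,2.\label{c2}
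\end{gather}
If {\rm(V)} holds, then also
\begin{equation}\label{c3}
\tilde\lambda-\lambda=O_P(N^{-3/2}),\qquad\max_{0<|j|\le p}|\tilde c_j-c_j|/|j|=O_P(N^{-1/2}).
\end{equation}
\end{theorem}

The empirical averages in $Q$ and $P$ may converge arbitrarily slowly, while their number grows with $N$. So we cannot compare $\beta(\xi)$ with a deterministic vector. Instead we apply (\ref{ibp}) to the fitted function itself.

\begin{proof}[Proof of (\ref{c1})]
The function $x\mapsto\hat s_k(x)$ belongs to $\mathcal C$. By (\ref{ibp}) and (\ref{beta}),
$$\E[\hat s_k(\xi)s_k]=\E\big[(\partial_0F_\xi)(\tau^k\xi)\big]+O(m^C/N).$$
Hence the left side of (\ref{c1}) is at most $\E\,\mathcal G_\xi(\beta(\xi))+\|s\|^2+o(1)$. Let $F^0=\beta^0\cdot\psi$ be a fixed finite linear combination of the $\psi_h$. Since $\beta(\xi)$ is the minimizer, for large $N$ we have
$$\E\,\mathcal G_\xi(\beta(\xi))\le\E\,\mathcal G_\xi(\beta^0)\longrightarrow\|F^0-s\|^2-\|s\|^2 .$$
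The claim follows because $\|F^0-s\|$ can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of (\ref{c2})]
With $F^0$ as above put $\gamma:=\beta(\xi)-\beta^0$. The decomposition $F_\xi=F^0+\gamma\cdot\psi$ splits $D_r(\omega,\xi)$ into two parts $D^0(\omega)+D(\omega)$.

By the ergodic theorem, $\E|D^0(\omega)-\kappa_rJ^0(\omega)|\to0$ uniformly in $\omega$, where $J^0(\omega)=\sum_le^{\ii l\omega}\E\,\partial_lF^0$. By (\ref{ibp}) the Fourier coefficients of $J^0-J$ are $\E[(F^0-s)s_l]$. Thus $J^0-J$ is a cross spectral density, and
$$\frac1{2\pi}\int|J^0-J|\le\|F^0-s\|\,\|s\| .$$

To bound $D$, put
$$B(\omega):=N^{-1/2}\sump_k(k/N)^re^{-\ii k\omega}\psi(\tau^k\xi),\qquad\chi(\omega):=\frac{\overline{D(\omega)}}{(|D(\omega)|^2+m^{-2})^{1/2}} .$$
Then $|\chi|\le1$ and $\chi D\ge|D|-1/m$. By (\ref{beta}), $|\partial_l(\chi\gamma)|\le Cm^C/N$. The operator $\nabla_\omega:=N^{-1/2}\sum_{|l|\le n}e^{\ii l\omega}\partial_l$ satisfies $\gamma\cdot\nabla_\omega B=D$. Applying (\ref{ibp}) to the function $\chi\,\gamma\cdot B$, we find
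$$\E[\chi D]=\E\Big[\chi\,(\gamma\cdot B)\,N^{-1/2}\sum_{|l|\le n}e^{\ii l\omega}s_l\Big]+O(m^CN^{-1/2})\,\E|B| .$$
We integrate over $\omega$ and use the Cauchy--Schwarz inequality and Parseval's identity. Since $\int\E|B|\,d\omega\le C\sqrt m$, this gives
$$\frac1{2\pi}\int\E|D|\,d\omega\le\Big(\frac1N\sump_k\|\hat s_k(\xi)-F^0\circ\tau^k\|^2\Big)^{1/2}\|s\|+o(1).$$
By (\ref{c1}) the right side tends to $\|F^0-s\|\,\|s\|$. It remains to let $F^0$ tend to $s$.
\end{proof}

\begin{proof}[Proof of (\ref{c3})]
We may assume that $\lambda/2\pi$ is irrational. With $K(\omega)=N^{-1}\sum_{|k|\le n}e^{-\ii k\omega}$ we have
\begin{gather*}
y(\omega)=\sum_jc_jK(\omega-j\lambda)+\zeta(\omega),\\
\zeta(\omega)=\frac1N\sum_{|k|\le n}(\xi_k-\bar\xi)e^{-\ii k\omega}-K(\omega)\sum_jc_jK(j\lambda).
\end{gather*}
Let $c(\omega):=c_j$ if $\omega\equiv j\lambda$ for some $j\neq0$, and $c(\omega):=0$ otherwise. For integers $h\ne0$, $a$, $b\ge1$ and $\omega=(h\lambda+2\pi a)/b$ we claim that
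\begin{equation}\label{ybound}
\E_\Q|y(\omega)-c(\omega)|^2\le Cb^2/N,\qquad\E_\Q|y'(h\lambda)|^2\le CN .
\end{equation}
Indeed, modulo $2\pi$ the variable $\omega$ has a density bounded by $Cb$, and so has $\omega-j\lambda$ unless $h=jb$. Parseval's identity therefore bounds all terms except the one with $h=jb$. In that term $\omega-j\lambda=2\pi a/b$. So either $K(\omega-j\lambda)=1$, which produces $c(\omega)$, or $|K(\omega-j\lambda)|\le Cb/N$. The derivative is treated in the same way, using $K'(0)=0$.

We now locate $\hat\omega$, following \cite{Ha}. By van der Corput's inequality and the ergodic theorem, for every $l$ we have almost surely
$$\limsup_N\sup_\omega|\zeta(\omega)|^2\le\frac2l\sum_{k=0}^{l-1}|\Cov(\xi_0,\xi_k)| .$$
By (V) and Wiener's lemma the right side tends to zero as $l\to\infty$. Thus $\sup|\zeta|\to0$. Bernstein's inequality gives $N^{-r}\sup|\zeta^{(r)}|\to0$ for $r=1,2$, and also $\sup|y'|=O_P(N)$.

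The points $j\lambda$ are distinct and $\sum|c_j|<\infty$. The kernel $K$ tends to zero uniformly away from the origin, and $|K|$ stays bounded away from one on $\varepsilon/N\le|\omega|\le\pi$ for every $\varepsilon>0$. Consequently $\hat\omega\equiv j_0\lambda+o_P(1/N)$, where $j_0=O_P(1)$ is an index for which $|c_{j_0}|$ is maximal. Between these two points the functions $N^{-r}(y-c_{j_0}K(\cdot-j_0\lambda))^{(r)}$, $r\le2$, are uniformly $o_P(1)$. Hence $(|y|^2)''=-N^2(|c_{j_0}|^2/6+o_P(1))$ there. By (\ref{ybound}), $(|y|^2)'(j_0\lambda)=O_P(N^{1/2})$. Since $(|y|^2)'(\hat\omega)=0$, we conclude that
$$\hat\omega\equiv j_0\lambda+O_P(N^{-3/2}).$$

We may now argue for each value of $j_0$ separately. After relabelling $a$, the points $\omega_{a,b}$ are within $O_P(N^{-3/2})$ of $\omega^0_{a,b}=(j_0\lambda+2\pi a)/b$. By (\ref{ybound}) and the bound on $y'$, the sum in (\ref{crit}) equals
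$$\sum_{0<|h|\le p}|c(h\omega^0_{a,b})|^2+O_P(m^Cp^2N^{-1/2}),$$
uniformly in $a$ and $b$. The error is $o_P(1/m)$. The main term is at most $\sum_j|c_j|^2$, because the points $h\omega^0_{a,b}$ are distinct. For $a=0$ and $b=|j_0|$ it equals $\sum_j|c_j|^2-O(p^{-7})$. Hence, with probability tending to one, the penalty excludes all $b>|j_0|$.

Only finitely many candidates remain. Such a candidate loses by a fixed amount unless the group generated by $\omega^0_{a,b}$ contains every $j\lambda$ with $c_j\ne0$. In that case the group contains $\lambda$, since $S$ has minimal period $2\pi$. But $h\omega^0_{a,b}\equiv\lambda$ forces $hj_0=b$, so that $h=\pm1$ and $\omega^0_{a,b}\equiv\pm\lambda$. This proves the first part of (\ref{c3}).

Finally, $|\tilde c_j-c_j|\le|y(j\lambda)-c_j|+|j|\,|\tilde\lambda-\lambda|\sup|y'|$. By (\ref{ybound}) we have $\sum_{j\ne0}j^{-2}|y(j\lambda)-c_j|^2=O_P(1/N)$, and the second part follows.
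\end{proof}

\section{The asymptotic normality of the estimator}

\begin{theorem}\label{normal}
Let $\xi$ be any stationary ergodic sequence satisfying {\rm(F)} and {\rm(V)}. Under $\Q$ the estimators {\rm(\ref{est})} satisfy, for every $j\ne0$,
$$N^{3/2}(\hat\lambda-\lambda)=\frac{\Delta_N}{I(\lambda)}+o_P(1),\qquad N^{1/2}(\hat c_j-c_j)=\frac{W_{j,0}}{J(j\lambda)}+o_P(1).$$
In particular, the Kolmogorov distance between the law of $N^{3/2}(\hat\lambda-\lambda)$ at the frequency $\lambda$ and $\mathcal N(0,1/I(\lambda))$ tends to zero in Lebesgue measure on $(0,\pi)$. In the same sense the variables $N^{1/2}(\hat c_j-c_j)$, $j\ge1$, converge to circular complex normal variables with variances $1/J(j\lambda)$, and all these limits are independent.
\end{theorem}

Before the proof we compare this with least squares. For a single harmonic of amplitude $A$, the classical asymptotic variance of the frequency estimator is $24f(\lambda)/A^2$, see \cite{Ha}. Ours is $24/(A^2J(\lambda))$. By Proposition \ref{J} it is almost nowhere larger. For every non-Gaussian noise with a spectral density it is strictly smaller on a set of frequencies of positive measure.

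\begin{proof}
We write $O^*(a_N)$ for $O_P(m^Ca_N)$. All such bounds are uniform in $|k|\le n$ and $0<|j|\le m$; a union bound over $j$ only costs a power of $m$.

\emph{The residuals.} Put $\delta:=\lambda-\tilde\lambda$ and $\epsilon_h:=c_h-\tilde c_h$. By (\ref{c3}) there is $\Xi=O_P(1)$ with $|\epsilon_h|\le\Xi b_h$, where $b_h=|h|N^{-1/2}$ for $|h|\le p$ and $b_h=h^{-4}$ otherwise. Note that
$$\sum_hb_h=O(N^{-3/10}),\qquad\sum_h|h|b_h=O(N^{-1/5}).$$
The error of the residuals is $\rho_k:=\tilde\xi_k-\xi_k=\sum_h(c_h-\tilde c_he^{-\ii hk\delta})e^{\ii hk\lambda}$. The bracket differs from $\epsilon_h+\ii hk\delta c_h$ by at most $|c_h|(hN\delta)^2+|h\epsilon_h|N|\delta|$. Therefore $\rho_k=O^*(N^{-3/10})$, and for $|k|\le n-m$ and $|l|\le m$
\begin{equation}\label{rho}
\rho_{k+l}=\sum_{h\ne0}(\epsilon_h+\ii hk\delta c_h)e^{\ii h(k+l)\lambda}+O^*(N^{-7/10}).
\end{equation}
By (\ref{beta}) we have $\beta(\tilde\xi)-\beta(\xi)=O^*(N^{-3/10})$. Taylor's formula now gives
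\begin{equation}\label{tay}
\begin{split}
\hat s_k(\tilde\xi)=\hat s_k(\xi)&+\sum_l(\partial_lF_\xi)(\tau^k\xi)\rho_{k+l}\\
&+(\beta(\tilde\xi)-\beta(\xi))\cdot\psi(\tau^k\xi)+O^*(N^{-3/5}),
\end{split}
\end{equation}
as well as
\begin{equation}\label{Jhat}
\hat J(j\tilde\lambda)=D_0(j\lambda,\xi)+O^*(N^{-3/10}).
\end{equation}

\emph{The expansion of $T_{j,r}$.} Let
$$\hat W_{j,r}:=N^{-1/2}\sump_k(k/N)^re^{-\ii jk\lambda}\hat s_k(\xi).$$
This is $O^*(1)$ by (\ref{pars}). We claim that for $r=0,1$
\begin{equation}\label{T}
\begin{split}
T_{j,r}=\hat W_{j,r}&+N^{1/2}\epsilon_jD_r(j\lambda,\xi)\\
&+\ii jc_jN^{3/2}\delta\,D_{r+1}(j\lambda,\xi)+O^*(N^{-1/10}).
\end{split}
\end{equation}
We have $e^{-\ii jk\tilde\lambda}=e^{-\ii jk\lambda}(1+\ii jk\delta)+O^*(1/N)$. Replacing $\tilde\lambda$ by $\lambda$ in the exponential therefore changes $T_{j,r}$ by $\ii jN\delta\,\hat W_{j,r+1}+O^*(N^{-3/10})$, which is $O^*(N^{-3/10})$.

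After this replacement we insert (\ref{tay}). The first term gives $\hat W_{j,r}$. The third gives $O^*(N^{-3/10})$, by (\ref{pars}) applied to each component of $\psi$. The remainder gives $O^*(N^{-1/10})$. By (\ref{rho}), the second term gives
$$N^{1/2}\sum_{h\ne0}\big(\epsilon_hM_{j,h,r}+\ii hc_hN\delta\,M_{j,h,r+1}\big)+O^*(N^{-1/5}),$$
where
$$M_{j,h,r}:=\sum_{|l|\le m}e^{\ii hl\lambda}\,\frac1N\sump_k(k/N)^re^{\ii(h-j)k\lambda}(\partial_lF_\xi)(\tau^k\xi).$$
We have $M_{j,j,r}=D_r(j\lambda,\xi)$. For $h\ne j$, (\ref{pars}) yields $\E_\Q|M_{j,h,r}|\le Cm^CN^{-1/2}$, because $F_\xi$ does not depend on $\lambda$. So the terms with $h\ne j$ add up to $O^*(\sum_hb_h+N^{-1/2})$. This proves (\ref{T}).

\emph{Conclusion.} By (\ref{pars}) and (\ref{c1}), $\E_\Q|\hat W_{j,r}-W_{j,r}|^2\to0$ uniformly in $j\ne0$, and $\E_\Q|W_{j,r}|^2\le2\|s\|^2$. By (\ref{c2}), $\E_\Q|D_r(j\lambda,\xi)-\kappa_rJ(j\lambda)|\to0$ uniformly in $j\ne0$.

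In $\hat I$ and in the sum in (\ref{est}) we may replace $\tilde c_j$ by $c_j$, at the cost $O^*(N^{-1/2})$. Then (\ref{Jhat}) gives $\hat I=I(\lambda)+o_P(1)$. Since $\kappa_1=0$, the error in the shape does not contribute:
$$\sum_{0<|j|\le m}|jc_j|\,N^{1/2}|\epsilon_j|\,|D_1(j\lambda,\xi)|\le C\,\Xi\sum_{j\ne0}j^{-2}|D_1(j\lambda,\xi)|=o_P(1).$$
Thus (\ref{T}) yields
$$\sum_{0<|j|\le m}\overline{\ii j\tilde c_j}\,T_{j,1}=\Delta_N+N^{3/2}\delta\,I(\lambda)+o_P(1).$$
For fixed $j$ it also yields $T_{j,0}=W_{j,0}+N^{1/2}\epsilon_jJ(j\lambda)+o_P(1)$. As $I(\lambda)$ and $J(j\lambda)$ are almost surely positive, both expansions follow from (\ref{est}). The statements on the laws follow from Fubini's theorem and Proposition \ref{CLT}.
\end{proof}

\section{The efficiency of the estimator}

Let $P_{\lambda,S}$ be the law of the observations (\ref{model}). In this section $o_P$ refers to $\PP$. The lower bound needs no moment condition.

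\begin{theorem}\label{LAN}
Let $\xi$ be any stationary ergodic sequence satisfying {\rm(F)}.

{\rm(a)} Let $\lambda$ be regular, let $u\in\R$, and let $g(x)=\sum_{j\ne0}g_je^{\ii jx}$ be a real trigonometric polynomial. Then under $P_{\lambda,S}$
$$\log\frac{dP_{\lambda+uN^{-3/2},\,S+N^{-1/2}g}}{dP_{\lambda,S}}=u\Delta_N+\sum_j\overline{g_j}\,W_{j,0}-\frac V2+o_P(1),$$
where $V=u^2I(\lambda)+\sum_j|g_j|^2J(j\lambda)$. The linear term converges in law to $\mathcal N(0,V)$.

{\rm(b)} Fix $S$ and a probability density $\varpi$ on $(0,\pi)$. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $Z$ be standard normal. For all estimators $\lambda_N^\circ$, which may depend on $S$, $\varpi$ and the law of $\xi$,
$$\liminf_{N\to\infty}\int_0^\pi\E_{\lambda,S}\,\ell\big(N^{3/2}(\lambda^\circ_N-\lambda)\big)\varpi(\lambda)d\lambda\ge\int_0^\pi\E\,\ell\big(Z/\sqrt{I(\lambda)}\big)\varpi(\lambda)d\lambda .$$
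If {\rm(V)} holds, then for $\hat\lambda$ the integral on the left converges to the right side.
\end{theorem}

The likelihood is not explicit and has no product structure that we could expand. The proof uses instead Proposition \ref{ode} below. It reduces the problem to finding a statistic which approximates the score and reacts to the shift by an almost constant amount.

\begin{proof}
(a) The alternative shifts the observations by
\begin{gather*}
a_k=N^{-1/2}\sum_{j\ne0}w_{j,N}(k/N)e^{\ii jk\lambda},\\
w_{j,N}(x)=\sqrt N\,c_j\big(e^{\ii jux/\sqrt N}-1\big)+g_je^{\ii jux/\sqrt N}.
\end{gather*}
We have $\|w_{j,N}\|_{C^1}\le Cj^{-2}$, and $w_{j,N}(x)\to\ii jc_jux+g_j$ in $C^1$ for each $j$. Put $A_N:=\sum_{|k|\le n}a_ks_k$. By (\ref{max}), (iii) and dominated convergence, $A_N$ differs from the linear term in (a) by $o(1)$ in $L^2$. Proposition \ref{CLT} shows that $A_N$ converges in law to $\mathcal N(0,V)$ and that $\|A_N\|^2\to V$.

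Let $F\in\mathcal C$ depend on the coordinates in $[-d,d]$, and put
$$U(x):=\sum_{|k|\le n-d}a_kF(\tau^kx).$$
By (\ref{max}) and $|a_k|\le CN^{-1/2}$ we have $\limsup_N\|U(\xi)-A_N\|\le C\Phi_{F-s}(\lambda)$, with $C$ independent of $F$. Taylor's formula gives, uniformly in $\xi$ and $t\in[0,1]$,
$$U(\xi+ta)=U(\xi)+tR_N+O(N^{-1/2}),\qquad R_N:=\sum_{|k|\le n-d}\ \sum_{|l|\le d}a_ka_{k+l}(\partial_lF)(\tau^k\xi).$$
Up to an arbitrarily small uniform error, $Na_ka_{k+l}$ is for large $N$ a fixed finite sum of terms $w(k/N)e^{\ii hk\lambda}$. So $\|R_N-\E R_N\|\to0$ by (\ref{erg}). By (\ref{ibp}) we have $\E R_N=\E[U(\xi)A_N]$, whence $\limsup_N|\E R_N-V|\le C\Phi_{F-s}(\lambda)$. Altogether,
$$\limsup_N\sup_{0\le t\le1}\|U(\xi+ta)-tV-A_N\|\le C\Phi_{F-s}(\lambda).$$
By (iii) we can let $F$ vary slowly with $N$ in such a way that the supremum tends to zero. Proposition \ref{ode} now gives (a).

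(b) We follow the usual proof of the H\'ajek--Le Cam bound, cf.\ \cite{LY}. Let $r_N(\lambda)$ denote the risk, which is defined for all real $\lambda$. Let $\mu=\mathcal N(0,M)$ and $\bar r_N(\lambda):=\int r_N(\lambda+uN^{-3/2})\mu(du)$. Since $r_N$ is bounded and translations are continuous in $L^1$, we have $\int(r_N-\bar r_N)\varpi\to0$. For regular $\lambda$ and $R>0$, part (a) gives
$$\bar r_N(\lambda)\ge\E\inf_{t\in\R}\int\ell(t-u)\min\big(R,e^{u\Delta_N-u^2I(\lambda)/2}\big)\mu(du)+o(1).$$
The infimum is a bounded continuous function of $\Delta_N$. Letting $N\to\infty$ and then $R\to\infty$, we obtain the Bayes risk of the Gaussian shift experiment. By Anderson's lemma it equals $\E\,\ell(Z/\sqrt{I(\lambda)+1/M})$. Fatou's lemma and $M\to\infty$ give the inequality. The last assertion follows from Theorem \ref{normal} and dominated convergence.
\end{proof}

\begin{proposition}\label{ode}
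Let $a=a^{(N)}\in\R^N$ be such that $A_N=\sum_{|k|\le n}a_ks_k$ is bounded in $L^2$. Suppose that there are a constant $V\ge0$ and measurable functions $U=U_N$ on $\R^N$ with
$$\sup_{0\le t\le1}\|U(\xi+ta)-tV-A_N\|\longrightarrow0 .$$
Then the log likelihood ratio of $(\xi_k+a_k)_{|k|\le n}$ with respect to $(\xi_k)_{|k|\le n}$ equals $A_N-V/2+o_P(1)$.
\end{proposition}

\begin{proof}
Let $\Lambda=-a\cdot\nabla p_N/p_N$. By (\ref{ibp}), $\Lambda(\xi)$ is the conditional expectation of $A_N$ given $(\xi_k)_{|k|\le n}$. Hence $\|\Lambda(\xi)-A_N\|\le\|U(\xi)-A_N\|\to0$.

Since $\sqrt{p_N}\in H^1$, the curve $v_t:=\sqrt{p_N}(\cdot-ta)$ is continuously differentiable in $L^2(\R^N)$, with derivative $\frac12\Lambda(\cdot-ta)v_t$. For $R>0$ put $\phi_t:=1_{\{|U|\le R\}}\exp(-tU/2+t^2V/4)$. Then
$$\frac d{dt}(v_t\phi_t)=\frac12\big(\Lambda(\cdot-ta)-U+tV\big)v_t\phi_t .$$
As $v_t^2$ is the density of $\xi+ta$, integration over $t$ gives
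$$\|v_1\phi_1-v_0\phi_0\|_{L^2(\R^N)}\le e^{R/2+V/4}\sup_{0\le t\le1}\|\Lambda(\xi)-U(\xi+ta)+tV\|\longrightarrow0 .$$
Thus $(v_1/v_0)e^{-U/2+V/4}$, evaluated at $\xi$, tends to one in probability on $\{|U(\xi)|\le R\}$. Since $U(\xi)=A_N+o_P(1)$ is tight and $R$ is arbitrary, the claim follows.
\end{proof}

\section{The Ornstein Uhlenbeck process with periodic mean}

Proposition \ref{score} makes (F) easy to check. For example, suppose that the $\xi_k$ are independent given some other process, and that the conditional Fisher information of $\xi_0$ has finite mean. Then (F) follows by conditional integration by parts. This covers the example in the introduction. It also covers stochastic volatility models $\xi_k=\sigma_k\varepsilon_k$, where $(\sigma_k)$ is stationary ergodic with $\E\sigma_0^{-2}<\infty$ and $(\varepsilon_k)$ is an independent Gaussian white noise.

We now return to (\ref{OU}). Besides fractional Brownian motion we allow as driving noise the Hermite process of order $q\ge2$ and index $H\in(\frac12,1)$; the case $q=2$ is the model of \cite{ST}. Let $\mathcal I_j$ be the multiple integrals with respect to a white noise on $\R$. Put $\theta=\frac12-\frac{1-H}q$ and $g_t(x)=(t-x)_+^{\theta-1}$. For bounded $w$ with compact support let
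$$Z_j(w):=\mathcal I_j\Big(\int w(t)g_t^{\otimes j}dt\Big)\quad(1\le j\le q),\qquad Z_0(w):=\int w .$$
The Hermite process is a multiple of $Z_q(1_{[0,t]})$, normalized to have the covariance of $B^H$.

Let $L(t)=\sum_jL_je^{\ii j\lambda t}$ be of class $C^3$, with minimal period $2\pi/\lambda>2$. Write $B$ for the driving process. At integer times the stationary solution has the form (\ref{model}) with
$$c_j=\frac{L_j}{\alpha+\ii j\lambda},\qquad\xi_k=\frac{L_0}\alpha+\sigma\int_{-\infty}^ke^{-\alpha(k-t)}dB_t .$$

\begin{proposition}
For fractional Brownian motion with $H\in(0,1)$, and for every Hermite process, this sequence $\xi$ is ergodic and satisfies {\rm(F)} and {\rm(V)}.
\end{proposition}

\begin{proof}
The sequence is a factor of the shift of white noise, hence ergodic. By the spectral representation in \cite{CKM} it has the spectral density
$$f(\omega)=\sigma^2\Gamma(2H+1)\sin(\pi H)\sum_{l\in\Z}\frac{|\omega+2\pi l|^{1-2H}}{\alpha^2+(\omega+2\pi l)^2}.$$
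This gives (V). As $f$ is bounded away from zero, Proposition \ref{J} gives (F) in the Gaussian case.

For $q\ge2$ we use the Malliavin derivative $\mathbf D$ and its adjoint $\boldsymbol\delta$, see \cite{Nu}. Take $L_0=0$ without loss of generality. The innovation $\varepsilon_k:=\xi_k-e^{-\alpha}\xi_{k-1}$ equals $Z_q(w_k)$, where $w_k$ is positive on $(k-1,k]$ and vanishes elsewhere.

Choose nonzero smooth functions $\chi_1,\dots,\chi_M\ge0$ with disjoint compact supports in $(-1,0)$. Up to a constant, their fractional derivatives of order $\theta$ are linearly independent functions $\phi_i\in L^2(\R)$ with $\int g_t\phi_i=\chi_i(t)$. It follows that $\langle\mathbf DZ_j(w),\phi_i\rangle=jZ_{j-1}(w\chi_i)$. In particular $\langle\mathbf D\varepsilon_k,\phi_i\rangle=0$ for $k\ne0$, while
$$A_i:=\langle\mathbf D\varepsilon_0,\phi_i\rangle=qZ_{q-1}(w_0\chi_i).$$

Write the white noise as $\sum_it_i\phi_i$ plus an independent remainder. The Gaussian vector $(t_i)$ has a bounded density. Given the remainder, $A_i$ is a polynomial of degree $q-1$ in $t_i$ alone, with the deterministic leading coefficient $q\int w_0\chi_i^q>0$. If $|A_i|\le x$, then $t_i$ lies within $Cx^{1/(q-1)}$ of a root of this polynomial. Therefore $\Sigma:=\sum_iA_i^2$ satisfies $\PP(\Sigma\le x^2)\le Cx^{M/(q-1)}$.

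The $A_i$ and their derivatives have moments of all orders. So for large $M$ the vector field $u:=\Sigma^{-1}\sum_iA_i\phi_i$ belongs to $\mathbb D^{1,2}(L^2(\R))$, and hence to the domain of $\boldsymbol\delta$. It satisfies $\langle\mathbf D\varepsilon_k,u\rangle=1_{\{k=0\}}$. Let $u'$ be the corresponding field for $\varepsilon_1$, and let $v:=u-e^{-\alpha}u'$. From $\xi_k=\sum_{l\ge0}e^{-\alpha l}\varepsilon_{k-l}$ we get $\langle\mathbf D\xi_k,v\rangle=1_{\{k=0\}}$. Thus $\E\,\partial_0F=\E[F(\xi)\boldsymbol\delta(v)]$ for $F\in\mathcal C$, and Proposition \ref{score} gives (F).
\end{proof}

Hence Theorems \ref{normal} and \ref{LAN} apply to all these processes, with the same estimator, which uses none of $\alpha$, $\sigma$, $H$ and $q$. For fractional Brownian motion we have $J=1/f$. For every $q\ge2$ the limits are still Gaussian, and $J>1/f$ on a set of positive measure.

It remains to explain the slow rate in \cite{DFW}. The derivative of $v_t$ in the proof of Proposition \ref{ode} shows that for any shift $a$
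$$\|v_1-v_0\|^2_{L^2(\R^N)}\le\frac1{8\pi}\int|\hat a(\omega)|^2J(\omega)d\omega .$$
For fractional Brownian motion with $H>\frac12$ we have $J(\omega)\le C|\omega|^{2H-1}$. For a constant shift $a_k=a$ the bound is then $O(a^2N^{2-2H})$. So the overall level cannot be estimated faster than at the rate $N^{1-H}$, whereas the oscillating part keeps the rates $N^{1/2}$ and $N^{3/2}$.

The same effect can be placed at any frequency $\lambda_0\in(0,\pi)$. For Gaussian noise with $f(\omega)=|\omega^2-\lambda_0^2|^{-1/2}$ and $S=\cos$, the bound shows that $\lambda_0$ and $\lambda_0+uN^{-3/2}$ are asymptotically indistinguishable for every $u$. This is why our theorems must allow for exceptional frequencies.

\begin{thebibliography}{99}

\bibitem{BEV} S. Bajja, K. Es-Sebaiy and L. Viitasaari. Least squares estimator of fractional Ornstein Uhlenbeck processes with periodic mean. \emph{J. Korean Statist. Soc.} 46, 2017. arXiv:1609.08199.

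\bibitem{Bo} V. I. Bogachev. \emph{Differentiable Measures and the Malliavin Calculus}. Amer. Math. Soc., 2010.

\bibitem{Ca} I. Castillo. Semi-parametric second-order efficient estimation of the period of a signal. \emph{Bernoulli} 13, 2007. arXiv:0711.3955.

\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima. Fractional Ornstein-Uhlenbeck processes. \emph{Electron. J. Probab.} 8, 2003.

\bibitem{Co} D. D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Ann. Inst. Statist. Math.} 37, 1985.

\bibitem{DFW} H. Dehling, B. Franke and J. H. C. Woerner. Estimating drift parameters in a fractional Ornstein Uhlenbeck process with periodic mean. \emph{Stat. Inference Stoch. Process.} 20, 2017. arXiv:1509.03163.

\bibitem{DKW} F. C. Drost, C. A. J. Klaassen and B. J. M. Werker. Adaptive estimation in time-series models. \emph{Ann. Statist.} 25, 1997.

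\bibitem{GL} E. Gassiat and C. L\'evy-Leduc. Efficient semiparametric estimation of the periods in a superposition of periodic functions with unknown shape. \emph{J. Time Ser. Anal.} 27, 2006.

\bibitem{Go} G. K. Golubev. Estimating the period of a signal of unknown shape corrupted by white noise. \emph{Probl. Inf. Transm.} 24, 1988.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{HTSC} M. Hallin, M. Taniguchi, A. Serroukh and K. Choy. Local asymptotic normality for regression models with long-memory disturbance. \emph{Ann. Statist.} 27, 1999.

\bibitem{Ha} E. J. Hannan. The estimation of frequency. \emph{J. Appl. Probab.} 10, 1973.

\bibitem{Ho} S. Holbach. Local asymptotic normality for shape and periodicity in the drift of a time inhomogeneous diffusion. arXiv:1610.04093.

\bibitem{HK} R. H\"opfner and Yu. A. Kutoyants. Estimating a periodicity parameter in the drift of a time inhomogeneous diffusion. arXiv:1010.5105.

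\bibitem{Hy} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 2005.

\bibitem{ILRZ} A. V. Ivanov, N. N. Leonenko, M. D. Ruiz-Medina and B. M. Zhurakovsky. Estimation of harmonic component in regression with cyclically dependent errors. \emph{Statistics} 49, 2015.

\bibitem{Kr} J.-P. Kreiss. On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 1987.

\bibitem{LY} L. Le Cam and G. L. Yang. \emph{Asymptotics in Statistics}, 2nd ed. Springer, 2000.

\bibitem{Nu} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.

\bibitem{PW} M. Peligrad and W. B. Wu. Central limit theorem for Fourier transforms of stationary processes. \emph{Ann. Probab.} 38, 2010.

\bibitem{Se} P. Serra. A semi-parametric Bernstein-von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

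\bibitem{ST} R. Shevchenko and C. A. Tudor. Parameter estimation for the Rosenblatt Ornstein-Uhlenbeck process with periodic mean. \emph{Stat. Inference Stoch. Process.} 23, 2020. arXiv:1903.02376.

\bibitem{Ste} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.

\bibitem{Sto} C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 1975.

\bibitem{Wh} P. Whittle. The simultaneous estimation of a time series harmonic components and covariance structure. \emph{Trabajos de Estad\'{\i}stica} 3, 1952.

\end{thebibliography}
\end{document}
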